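\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pv}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hR}{\widehat{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sff}{\mathsf{f}}

\title{On Deciding Emptiness of Constrained Tree Automata\\
Comparing Sizes of Brother Subterms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction-completeness of constrained terms can be checked by an emptiness test for constrained tree automata, but emptiness is undecidable in general. For syntactic equality and for heights, decidability is recovered by comparing only brother subterms. This paper determines when the same holds for sizes. Let $\Gamma$ be a finite set of Presburger-definable binary relations, and let each transition rule either be unconstrained or test the sizes of two arguments by a relation in $\Gamma$. We prove that emptiness is decidable if and only if every relation in $\Gamma$ is \emph{loose}, a decidable condition. In particular, equality of the sizes of two brothers already leads to undecidability. On the other hand, emptiness is decidable for positive Boolean combinations of $<$ and $\neq$ between any number of brothers. We also show that, for every rational balance factor at least $2$, it is undecidable whether a regular tree language contains a weight-balanced tree.
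\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}

A \emph{constrained tree automaton} (CTA)~\cite{CTA} evaluates subterms of its input in a structure and tests their values in its transition rules. Nishida, Sakai and Nakano~\cite{NSN13} construct CTAs for the ground instances of constrained terms, so that \emph{reduction-completeness}, a side condition of inductive theorem proving, becomes an emptiness problem. They observe that this problem is undecidable, since CTAs can test equality between arbitrary positions~\cite{TATA}, and they resort to a sufficient condition. A decision procedure is known for quasi-reducibility of left-linear constrained systems in which no user-defined constructor builds values~\cite{NKN25}. It does not cover constraints on values that are accumulated through a term and tested at every depth.

The classical way to regain decidability is to compare only \emph{brothers}, i.e., arguments of the same symbol. This works for syntactic equality and disequality~\cite{BT92}, also together with global constraints~\cite{BCGJV13}. It works for heights~\cite{CG14}, and for measures that follow one branch of the term~\cite{HIV10}, which covers AVL and red-black trees. A value obtained by \emph{adding} the values of all arguments behaves differently. The basic such value is the \emph{size} of a term. Counts over the whole tree can be tested once~\cite{KR03}, whereas passing three counters down the branches is undecidable~\cite{HO24}. For repeated comparisons of the sizes of brothers, we know of no earlier result in either direction.

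This paper gives a dichotomy for all Presburger-definable comparisons of two brothers. Call a relation \emph{loose} if, whenever it is infinite on a product of sets, it is infinite on an axis-parallel line of that product. Call it \emph{tight} otherwise. We prove the following.
\begin{itemize}
\item If all constraints of an automaton are loose and Presburger-definable, of any arity, then the sizes of the accepted terms form a computable ultimately periodic set. Hence emptiness and finiteness are decidable (Section~\ref{sec:loose}).
\item Any one tight Presburger-definable binary relation, used together with unconstrained rules, makes both problems undecidable (Section~\ref{sec:tight}).
\item It is undecidable whether a regular tree language contains a weight-balanced tree, for each rational balance factor at least $2$. We also obtain decidable and undecidable cases of reduction-completeness for left-linear rules with size constraints on brothers (Section~\ref{sec:class}).
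\end{itemize}

The closest earlier work on the negative side is that of Je\.z~\cite{Jez08} and of Je\.z and Okhotin~\cite{JO10} on equations over sets of numbers with union, sum and intersection. We borrow their idea of filtering out sums of numbers that have different magnitudes. Their undecidability theorem does not apply directly, because an automaton has no intersection: a test adds both of its operands to the result, and a tight relation need not contain an equality at all. The simulation of counter machines by piecewise linear maps, which we also use, is standard (cf.~\cite{KCG94}).

%--------------------------------------------------------------------
\section{Preliminaries}

We fix notation for terms, Presburger arithmetic and automata; see~\cite{TATA} for the basic notions.

Signatures are finite, and $f/k$ is a symbol of arity $k$. The \emph{size} of a ground term is defined by $|f(t_1,\dots,t_k)|=1+|t_1|+\dots+|t_k|$.

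A relation $R\subseteq\N^k$ is \emph{Presburger} if it is first-order definable in $(\N,+,<)$. Such relations are given by formulas. We use the decidability of this theory and its effective quantifier elimination~\cite{Coo72}. The latter yields a \emph{modulus} $m\ge1$ for $R$: on each product of residue classes modulo $m$, the relation $R$ coincides with a Boolean combination of linear inequalities with integer coefficients. A set $S\subseteq\N$ is \emph{ultimately periodic} if, for some $P\geq 1$, each residue class modulo $P$ has either finitely many or almost all of its elements in $S$. Such sets are Presburger.

\begin{definition}
A \emph{size automaton} is a tuple $\cA=(Q,Q_f,\Delta)$ of a finite set $Q$ of states, a set $Q_f\subseteq Q$ of final states, and a finite set $\Delta$ of rules
\[
 f(q_1,\dots,q_k)\xrightarrow{R}q ,
\]
where the \emph{constraint} $R\subseteq\N^k$ is Presburger. By this rule, $f(t_1,\dots,t_k)$ reaches $q$ if each $t_i$ reaches $q_i$ and $(|t_1|,\dots,|t_k|)\in R$. The rule is \emph{unconstrained} if $R=\N^k$. The language $L(\cA)$ consists of the ground terms that reach a final state.
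\end{definition}

As in~\cite{NSN13}, we write $\pv{i}$ for the value of the $i$-th argument, and we omit trivial constraints. Size automata are the CTAs in which every symbol is interpreted as one plus the sum of its arguments, and whose constraints are Presburger relations on $\pv1,\dots,\pv k$.

Let $S_q$ be the set of sizes of the terms that reach $q$. Then
\begin{equation}\label{eq:sizes}
 S_q=\bigcup_{f(q_1,\dots,q_k)\xrightarrow{R}q\ \in\ \Delta}
 \{\,1+x_1+\dots+x_k \mid (x_1,\dots,x_k)\in R\cap(S_{q_1}\times\dots\times S_{q_k})\,\}.
\end{equation}
These equations have only one solution, since membership of a number on the left is determined by membership of smaller numbers. The language $L(\cA)$ is empty (finite) iff $S_q$ is empty (finite) for all $q\in Q_f$.

\begin{example}
The rules $\sa\to q$ and $\sff(q,q)\xrightarrow{\pv1=\pv2}q$ accept the perfect binary trees, and $S_q=\{2^n-1\mid n\ge1\}$. With the constraint $\pv1\ge\pv2$ instead, they accept the trees in which no right subtree is larger than its brother, and $S_q$ consists of all odd numbers.
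\end{example}

%--------------------------------------------------------------------
\section{Computing Sizes under Loose Constraints}\label{sec:loose}

This section defines loose constraints and shows how to compute the sets $S_q$ for them. A \emph{fiber} of a subset of $\N^k$ is its intersection with a line on which all coordinates but one are fixed.

\begin{definition}
A relation $R\subseteq\N^k$ is \emph{loose} if, for all $X_1,\dots,X_k\subseteq\N$, the set $R\cap(X_1\times\dots\times X_k)$ is finite or has an infinite fiber. Otherwise $R$ is \emph{tight}.
\end{definition}

The relation $\N^k$ is loose. Finite unions of loose relations are loose, and so is a loose relation extended by unconstrained coordinates.

\begin{example}
The relations $x\ne y$, $x<y$, $x\le y$, $x\le 2y$ and $x=y\vee x\ge 2y$ are loose. The relations $x=y$, $|x-y|\le1$, $y=2x$ and $x\le2y\wedge y\le2x$ are infinite and have finite fibers, so they are tight.
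\end{example}

\begin{lemma}\label{lem:compute}
There is a procedure that computes the sets $S_q$ of a size automaton whenever they are all ultimately periodic.
\end{lemma}
\begin{proof}
Enumerate the tuples of ultimately periodic sets. Whether a tuple satisfies~\eqref{eq:sizes} is a Presburger sentence, and the only tuple that does is $(S_q)_{q\in Q}$.
\end{proof}

The next theorem extends the one-letter case of Parikh's theorem, which is the case of unconstrained rules.

\begin{theorem}\label{th:loose}
If all constraints of a size automaton are loose, then all sets $S_q$ are ultimately periodic and computable. Hence emptiness and finiteness are decidable for such automata.
\end{theorem}
\begin{proof}
Let $m$ be a common modulus of the constraints. Consider the graph whose vertices are the pairs $(q,r)$ of a state and a residue modulo $m$. It has an edge of weight $c\ge1$ from $(q',r')$ to $(q,r'+c)$ if
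\[
 x+c\in S_q\quad\text{for all sufficiently large $x\in S_{q'}$ with $x\equiv r' \pmod m$.}
\]
For each vertex that lies on a nonempty closed walk, choose one such walk. Its total weight is a positive multiple of $m$. Let $P$ be a positive common multiple of $m$ and these finitely many weights. By repeating the chosen walk, we see that such a vertex $(q,r)$ satisfies
\begin{equation}\label{eq:pump}
 x+P\in S_q\quad\text{for all sufficiently large $x\in S_q$ with $x\equiv r\pmod m$.}
\end{equation}

A \emph{class} is a pair $[q,r]$ of a state and a residue modulo $P$. It \emph{lies over} the vertex $(q,r\bmod m)$. It is \emph{infinite} if $S_q\cap(r+P\Z)$ is infinite, and \emph{full} if $S_q$ contains all large numbers of $r+P\Z$. We show that every infinite class is full.

Let $[q,r]$ be infinite. By~\eqref{eq:sizes} and the pigeonhole principle, there are a rule $f(q_1,\dots,q_k)\xrightarrow{R}q$ and residues $r_1,\dots,r_k$ with $1+\sum_i r_i\equiv r\pmod P$ such that $R\cap\prod_iX_i$ is infinite, where $X_i=S_{q_i}\cap(r_i+P\Z)$. Since $R$ is loose, this set has an infinite fiber. Let $i$ be its free coordinate, and let $x_j\in X_j$ ($j\ne i$) be its fixed coordinates. Along this line, every linear inequality is eventually constant. Hence $R$ contains all points of the line whose $i$-th coordinate is large and congruent to $r_i$ modulo $m$.

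Thus there is an edge of weight $c=1+\sum_{j\ne i}x_j$ from the vertex under $[q_i,r_i]$ to the vertex under $[q,r]$, and $r_i+c\equiv r\pmod P$. We call $[q_i,r_i]$ a \emph{predecessor} of $[q,r]$. It is infinite, and if it is full, then so is $[q,r]$.

Starting from an infinite class, follow predecessors until some class repeats. The repeated class is infinite and lies over a vertex on a closed walk, so it is full by~\eqref{eq:pump}. Hence the initial class is full. Every $S_q$ is therefore ultimately periodic, and Lemma~\ref{lem:compute} applies.
\end{proof}

%--------------------------------------------------------------------
\section{Simulating Counter Machines under Tight Constraints}\label{sec:tight}

In this section, $R\subseteq\N^2$ is a tight Presburger relation. A term carries only one number to its context, and different subterms are generated independently. So the configuration of a machine cannot be kept in a single term. We first outline how this is overcome.
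\begin{description}
\item[Time.] Each register of the machine has its own states. Its content at time $n$ is a small deviation of the size from a fixed multiple of $B^n$, for a large base $B$.
\item[Synchronization.] A tight relation rejects two sizes of different magnitudes. Thus independently generated terms can be combined only if they describe the same time.
\item[Tests.] The sign of a deviation is read at a boundary of $R$.
\end{description}

We start with the shape of tight relations. The \emph{slope} of a point $(x,y)$ is $y/x$.

\begin{lemma}\label{lem:criterion}
Let $R\subseteq\N^2$ be any Presburger relation, with modulus $m$. One can compute a number $\Lambda$ such that $R$ is tight iff there are residue classes $C,C'$ modulo $m$ for which
\[
 \{(x,y)\in R\cap(C\times C')\mid x,y\ge\Lambda\}
\]
is infinite and has all its slopes in $(1/\Lambda,\Lambda)$. In particular, tightness of binary Presburger relations is decidable.
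\end{lemma}
\begin{proof}
Choose $\Lambda>|\alpha|+|\beta|+|\gamma|$ for all inequalities $\alpha x+\beta y\le\gamma$ that describe $R$. Each of them has a constant truth value on the region $y\ge\Lambda$, $x\ge\Lambda y$, and also on the region $x\ge\Lambda$, $y\ge\Lambda x$.

If $C,C'$ are as stated, then the displayed set is infinite with finite fibers, so $R$ is tight.

Conversely, let $R\cap(X\times Y)$ be infinite with finite fibers. Only finitely many of its points have a coordinate below $\Lambda$. So infinitely many of the others lie in one product $C\times C'$, and both $X\cap C$ and $Y\cap C'$ are infinite. If $R$ met the first region within $C\times C'$, it would contain all points of $C\times C'$ in that region. Then any $y\in Y\cap C'$ with $y\ge\Lambda$ would give an infinite fiber. The second region is excluded in the same way.
\end{proof}

\begin{lemma}\label{lem:normal}
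There are positive integers $M,c,c',\Lambda$ and coprime positive integers $p,p'$ such that
\[
 \hR=\{(x,y)\in\N^2\mid (Mx-c,\ My-c')\in R\}
\]
has one of the following two forms on the points with $x,y\ge\Lambda$.
\begin{description}
\item[Line.] $(x,y)\in\hR$ iff $py=p'x$.
\item[Wedge.] All points of $\hR$ have their slopes in $(1/\Lambda,\Lambda)$. Moreover, there is $\eta$ with $0<\eta<p'/p$ such that, whenever $|y/x-p'/p|\le\eta$, we have $(x,y)\in\hR$ iff $py\le p'x$.
\end{description}
\end{lemma}
\begin{proof}
Take $C,C'\subseteq\Z$ from Lemma~\ref{lem:criterion}, and let $\psi$ be the Boolean combination of inequalities that describes $R$ on $C\times C'$. ``Far'' means that both coordinates are sufficiently large.

The positive slopes of the boundary lines of these inequalities are called \emph{critical}. They cut $(0,\infty)$ into finitely many open intervals. Each interval has a truth value, which $\psi$ takes on the far points whose slopes lie in any given compact part of the interval. The first and the last interval are false. Now let $p'/p$ be a critical slope in lowest terms. On far points with slopes close to $p'/p$, the formula $\psi$ is equivalent to a condition on the integer
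\[
 \delta(x,y)=py-p'x .
\]
This condition has the truth value of the interval below $p'/p$ when $\delta$ is very negative, and that of the interval above when $\delta$ is very positive.

Suppose first that some interval is true. Let $p'/p$ be the upper end of the last true interval. The values of $\delta$ on $C\times C'$ form a residue class modulo $m$. Let $\delta^*$ be the largest of them that satisfies the condition. Choose $(-c,-c')\in C\times C'$ with $\delta(-c,-c')=\delta^*$. We can make $c$ and $c'$ positive by subtracting a multiple of $m\cdot(p,p')$. Let $M$ be a multiple of $m$ so large that the condition holds for all $\delta\le\delta^*-M$. Since
\[
 \delta(Mx-c,\ My-c')=\delta^*+M(py-p'x),
\]
the condition holds at this point iff $py\le p'x$. The slopes of $(x,y)$ and $(Mx-c,My-c')$ have a ratio that tends to $1$ on far points. So we obtain the wedge form for small $\eta$ and large $\Lambda$.

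Suppose next that all intervals are false. The far points of $R\cap(C\times C')$ have slopes in a compact subset of $(0,\infty)$. Hence they lie on finitely many lines with critical slopes. One of these lines, of slope $p'/p$ in lowest terms, contains infinitely many of them. Then all its far points in $C\times C'$ belong to $R$. Choose a point $(-c,-c')\in C\times C'$ on this line, with $c,c'>0$, that lies on none of the other lines. Write the other lines as $\alpha_jx+\beta_jy+\gamma_j=0$ with integer coefficients. Let $M$ be a multiple of $m$ that exceeds all the nonzero numbers $|\gamma_j-\alpha_jc-\beta_jc'|$. No point congruent to $(-c,-c')$ modulo $M$ lies on any of the other lines. This gives the line form for large $\Lambda$.
\end{proof}

We fix these data and put $K=\max(c,c')$. We enlarge $\Lambda$ so that $M\Lambda>K$. Next, we hide the offsets $c,c'$ by passing from automata to equations.

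\begin{definition}
For sets $X,Y$ of positive integers, let
\[
 X+Y=\{x+y\mid x\in X,\ y\in Y\},\qquad
 X\oplus Y=\{x+y\mid (x,y)\in\hR\cap(X\times Y)\}.
\]
\emph{Expressions} are built from variables by $+$, $\oplus$, and translations $e+j$ by constants $j\in\N$. A \emph{system} has finitely many variables and one equation $X=e_1\cup\dots\cup e_l$ for each of them, where $l\geq 0$. Each $e_i$ is either a singleton $\{v\}$ with $v\ge\Lambda$, or an expression containing a binary $+$ or $\oplus$.
\end{definition}

Like~\eqref{eq:sizes}, a system has exactly one solution in sets of positive integers. To identify it, we therefore only need to check that some given sets satisfy the equations.

\begin{lemma}\label{lem:system}
From a system one can construct a size automaton over $\{\sa/0,\sg/1,\sff/2\}$, whose only nontrivial constraint is $R$, such that each variable $X$ is a state with $S_X=\{Mv-K\mid v\in X\}$.
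\end{lemma}
\begin{proof}
We represent a number $v$ by a term of size $Mv-K$. Each operation is realized by a context, with fresh states for its inner positions:
\[
\begin{array}{ll}
 \{v\}: & \sg^{Mv-K-1}(\sa),\\[2pt]
 e+j: & \sg^{Mj}(t),\\[2pt]
 e+e': & \sg^{K-1}(\sff(t,t')),\\[2pt]
 e\oplus e': & \sg^{c+c'-1-K}\bigl(\sff(\sg^{K-c}(t),\ \sg^{K-c'}(t'))\bigr),\ \text{with the constraint $R$ at $\sff$.}
\end{array}
\]
All exponents are nonnegative. If $t,t'$ represent $x,y$, then the last two terms represent $x+y$. In the last term, the arguments of $\sff$ have sizes $Mx-c$ and $My-c'$, so the constraint holds iff $(x,y)\in\hR$. Hence the sets represented at the states satisfy the equations.
\end{proof}

We now put counter machines into a form in which the registers are computed separately.

\begin{definition}
A \emph{track program} has a finite set of \emph{tracks}, initial values in $\{-1,0,1\}$ for some tracks, and finitely many rules
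\[
 T\leftarrow T_1+T_2+T_3+T_4 ,
\]
some of which are \emph{guarded}. The sets $\sem{T}\subseteq\N\times\Z$ are the least sets with the following properties.
\begin{itemize}
\item If $d$ is the initial value of $T$, then $(0,d)\in\sem T$.
\item For each rule as above, if $(n,d_i)\in\sem{T_i}$ for $i=1,\dots,4$ and $d=d_1+\dots+d_4$, then $(n+1,d)\in\sem T$. For a guarded rule, this applies only if $d\ge0$.
\end{itemize}
We read $(n,d)\in\sem T$ as ``$T$ has the value $d$ at time $n$''. There is a track $O$ with initial value $0$, whose only rule is $O\leftarrow O+O+O+O$. We consider only programs in which each track has at most one value at each time.
\end{definition}

Every value at time $n$ satisfies $|d|\le4^n$. In a rule with fewer than four summands, the missing ones are $O$.

\begin{lemma}\label{lem:tracks}
It is undecidable whether a given track of a given track program ever has a value.
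\end{lemma}
\begin{proof}
We reduce the halting problem for deterministic machines with two counters $c_1,c_2$, both initially zero~\cite{Min67}. A transition $\tau$ leads from a location $\ell$ to a location $\ell'$ and adds $-1$, $0$ or $1$ to each counter. It is enabled if $g_\tau\ge0$, where $g_\tau$ is $0$, $-c_i$ or $c_i-1$. At most one transition is enabled in each configuration.

Take tracks $(\ell,z)$ and $(\tau,z)$ for the six formal symbols $z\in\{\pm c_1,\pm c_2,\pm1\}$, and tracks $G_\tau$ and $H_\tau$. The tracks of the initial location have the initial values of their symbols. For each transition $\tau$ from $\ell$ to $\ell'$, we add the following rules.
\begin{itemize}
\item $(\tau,z)\leftarrow(\ell,z)$, for each $z$.
\item A guarded rule for $G_\tau$, which writes $g_\tau$ as a sum of at most two tracks $(\ell,\cdot)$.
\item An unguarded rule for $H_\tau$, which writes $-g_\tau$ in the same way.
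\item $(\ell',z)\leftarrow G_\tau+H_\tau+\Sigma_z$, for each $z$, where $\Sigma_z$ writes the new value of $z$ as a sum of one or two tracks $(\tau,\cdot)$.
\end{itemize}
In the last rule, the values of $G_\tau$ and $H_\tau$ cancel, and $G_\tau$ has a value only if $g_\tau\geq 0$. By induction on time, $\sem{(\ell,z)}$ consists of the pairs $(2n,d)$ such that, after $n$ steps, the machine is at $\ell$ and $z$ has the value $d$. In particular, each track has at most one value at each time. The machine reaches its halting location $\ell_h$ iff $\sem{(\ell_h,1)}\ne\emptyset$.
\end{proof}

A system \emph{simulates} a track program if each track $T$ has a variable that is nonempty iff $\sem T$ is nonempty. We construct such a system for each of the two forms of $\hR$.

\begin{lemma}\label{lem:wedge}
If $\hR$ has the wedge form, then every track program is effectively simulated by a system that uses only singletons, unions and $\oplus$.
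\end{lemma}
\begin{proof}
Put $\rho=p'/p$ and $J=[\rho-2\eta/3,\ \rho-\eta/3]$. Since $J$ has positive length, there is $N\ge1$ such that every integer $U>N$ is a sum $v+v'$ of positive integers with $v'/v\in J$. A \emph{splitting tree} for $U\geq 1$ is obtained from a root of weight $U$ by splitting every weight above $N$ in this way, with $v$ on the left. Its leaves have weights in $\{1,\dots,N\}$, so there are at least $U/N$ of them.

Choose $B=(p+p')B'$ with $B'\ge4N$, so large that
\[
 B(\rho-\eta)>\Lambda\qquad\text{and}\qquad(\rho+\eta)/B<1/\Lambda .
\]
Choose an integer $E>\Lambda+4$ so large that a fraction in $(0,\rho]$ changes by less than $\eta/3$ when its numerator and denominator are multiplied by factors in $[1-4/E,\ 1+4/E]$.

There is a variable $X_{T,u}$ for each track $T$ and each $u\in\{1,\dots,N\}$. Its equation contains $\{uE+d\}$ if $T$ has the initial value $d$. It also contains one expression for each rule $T\leftarrow T_1+\dots+T_4$, which is obtained from a tree of weight $uB$ as follows.
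\begin{itemize}
\item For an unguarded rule, take a splitting tree for $uB$, and label four leaves by $T_1,\dots,T_4$.
\item For a guarded rule, take a root whose left and right subtrees are splitting trees for $puB'$ and $p'uB'$. Label four leaves of the left subtree by $T_1,\dots,T_4$.
\end{itemize}
Label all other leaves by $O$. Read a leaf with label $T'$ and weight $v$ as $X_{T',v}$, and read every inner node as $\oplus$.

We check that the equations are satisfied by the sets
\[
 X_{T,u}=\{uEB^n+d\mid(n,d)\in\sem T\}.
\]
Consider a node of weight $v$ that is not the root for a guarded rule. We claim that it evaluates to the set of numbers $vEB^n+d$ such that all labels below it have values at time $n$, and $d$ is the sum of these values. Note that $|d|\le4\cdot4^n\le4B^n$, and that all these numbers exceed $\Lambda$.

The claim is clear at a leaf. At an inner node, let the children have weights $v$ and $v'$, and take elements $x$ and $y$ of their sets, for times $n$ and $n'$. Then
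\[
 y/x=B^{n'-n}\,\theta\qquad\text{with }|\theta-v'/v|<\eta/3 .
\]
If $n\ne n'$, then $y/x\notin(1/\Lambda,\Lambda)$ by the choice of $B$, so $(x,y)\notin\hR$. If $n=n'$ and $v'/v\in J$, then $y/x\in(\rho-\eta,\rho)$, so $(x,y)\in\hR$. This proves the claim.

At the root for a guarded rule we have $v'/v=\rho$, and again only $n=n'$ is possible. Here
\[
 x=puB'EB^n+d,\qquad y=p'uB'EB^n,\qquad |y/x-\rho|<\eta .
\]
So $(x,y)\in\hR$ iff $py\le p'x$, which holds iff $d\ge0$. In both cases, the expression evaluates to the set of numbers $uEB^{n+1}+d$ such that the rule produces $(n+1,d)$.
\end{proof}

In the line form, $\oplus$ cannot add two numbers with unrelated deviations. We add them with $+$ instead, and use the line afterwards to discard the sums that mix different times.

\begin{lemma}\label{lem:line}
If $\hR$ has the line form, then every track program is effectively simulated by a system.
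\end{lemma}
\begin{proof}
Put $s=p+p'$ and $w=s^2\ge4$. Choose $0<\varepsilon<1$ and $B=s^{h+3}$, with $h\ge1$, such that
\[
 2pp'w\,(\varepsilon+2/B)<1 .
\]
Put $\mu=B/w=s^{h+1}$, and choose an integer $E\ge\Lambda+5$ with $5/E\le\varepsilon$. We write $k*X$ for the sum $X+\dots+X$ of $k$ copies of $X$.

A set of integers, all at least $\Lambda$, is \emph{banded with base $A$} if it is a union of integer intervals $I_n$ ($n\in\N$), possibly empty, with
\[
 I_n\subseteq[(1-\varepsilon)AB^n,\ (1+\varepsilon)AB^n].
\]
We call $I_n$ the \emph{band of time $n$}.

\medskip\noindent\emph{Synchronization.}
Let $v\in\{1,w\}$. Let $x$ be a sum of $pv$ numbers from sets banded with base $A$, and let $y$ be a sum of $p'$ numbers from sets banded with base $vA$. We claim that $py=p'x$ implies that all summands have the same time.

Let $n$ be the largest time that occurs. Suppose that $i$ summands of $x$ and $j$ summands of $y$ have time $n$. Then
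\[
 \Bigl|\frac{x}{AB^n}-i\Bigr|\le pv\,(\varepsilon+2/B),\qquad
 \Bigl|\frac{y}{AB^n}-vj\Bigr|\le p'v\,(\varepsilon+2/B).
\]
Hence $|pvj-p'i|<1$, and so $pvj=p'i$. Since $i+j>0$, both $i$ and $j$ are positive. The number $p'$ is coprime to $p$ and to $s$, hence to $pv$. So $p'$ divides $j$, and $j\leq p'$ gives $j=p'$ and $i=pv$. This proves the claim.

\medskip\noindent\emph{Scaling.}
Define $D(X)=(p*X)\oplus(p'*X)$. For a banded set $X$, we have
\begin{equation}\label{eq:scale}
 D(X)=\{sk\mid k\in X\}.
\end{equation}
Indeed, the pairs used by $\oplus$ have the form $(pk,p'k)$ with an integer $k$. By synchronization with $v=1$, the number $k$ is an average of elements of one band, so it belongs to that band. The converse inclusion is obvious.

\medskip\noindent\emph{Filters.}
Let $H=h+3$, so that $B=s^H$. For each $b\in\{0,-4\}$, take variables $Z^b_0,\dots,Z^b_{H-1}$ with the equations
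\[
 Z^b_{0}=\{wE+b,\dots,wE+4\}\cup\bigcup_{i=0}^{s-1}\bigl(D(Z^b_{H-1})+i\bigr),\qquad
 Z^b_{j+1}=\bigcup_{i=0}^{s-1}\bigl(D(Z^b_j)+i\bigr).
\]
By~\eqref{eq:scale}, their solution is
\[
 Z^b_j=\N\cap\bigcup_{n\in\N}\bigl[\,(wE+b)s^jB^n,\ (wE+5)s^jB^n\,\bigr),
\]
which is banded with base $wEs^j$.

\medskip\noindent\emph{Tracks.}
Take a variable $X_T$ for each track $T$. Its equation contains $\{E+d\}$ if $T$ has the initial value $d$. For each rule $T\leftarrow T_1+\dots+T_4$, it also contains
\begin{equation}\label{eq:rule}
 D^h\Bigl(\bigl(p*X_{T_1}+\dots+p*X_{T_4}+p(w-4)*X_O\bigr)\oplus\bigl(p'*Z^b_0\bigr)\Bigr).
\end{equation}
Here $b=0$ if the rule is guarded, and $b=-4$ otherwise. The summand with $X_O$ is omitted if $w=4$. We check that the equations are satisfied by the sets
\[
 X_T=\{EB^n+\mu^nd\mid(n,d)\in\sem T\}.
\]
Since $|\mu^nd|\le(4\mu)^n\le B^n$, these sets are banded with base $E$. Each of their bands has at most one element.

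Consider the displayed $\oplus$ in~\eqref{eq:rule}. By synchronization with $v=w$, all summands of a pair $(x,y)\in\hR$ have the same time $n$. Let $d$ be the sum of the values of $T_1,\dots,T_4$ at that time. Then
\[
 x=pk,\qquad\text{where } k=wEB^n+\mu^nd\ \text{ and }\ |\mu^nd|\le4B^n .
\]
The required partner $y=p'k$ is a sum of $p'$ elements of the band of time $n$ of $Z^b_0$ iff $k$ lies in that band. This always holds for $b=-4$, and for $b=0$ it holds iff $d\ge0$.

So the result of this $\oplus$ consists of the numbers $sk$ for which the rule produces $(n+1,d)$. It is banded with base $swE$ and has at most one element in each band. Applying~\eqref{eq:scale} $h$ times turns $sk$ into
\[
 s^{h+1}k=\mu k=EB^{n+1}+\mu^{n+1}d,
\]
as required.
\end{proof}

\begin{theorem}\label{th:tight}
Let $R\subseteq\N^2$ be a tight Presburger relation. Emptiness and finiteness are undecidable for size automata over $\{\sa/0,\sg/1,\sff/2\}$ in which each rule is unconstrained or has the constraint $R$.
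\end{theorem}
\begin{proof}
By Lemma~\ref{lem:normal}, either Lemma~\ref{lem:wedge} or Lemma~\ref{lem:line} applies. Together with Lemmas~\ref{lem:tracks} and~\ref{lem:system}, this gives an automaton with one final state $q$ whose language is nonempty iff a given two-counter machine halts. After adding the rule $\sg(q)\to q$, the language is infinite iff the machine halts.
\end{proof}

\begin{example}
Let $R$ be equality. We can take $M=c=c'=p=p'=1$, so $s=2$ and $w=4$. Then $X\oplus Y=\{2k\mid k\in X\cap Y\}$, and $D$ is doubling. The expression~\eqref{eq:rule} becomes
\[
 D^h\bigl((X_{T_1}+X_{T_2}+X_{T_3}+X_{T_4})\oplus Z^b_0\bigr).
\]
A sum of four numbers of different times is close to $EB^n$, $2EB^n$ or $3EB^n$ for some $n$. It is discarded, because $Z^b_0$ contains only numbers close to $4EB^n$.

The symbols $\sa$, $\sg(x)$ and $\sff(x,y)$ can be written as $\mathsf{s}(\mathsf{0})$, $\mathsf{s}(x)$ and $\mathsf{s}(x+y)$. Hence emptiness is also undecidable for CTAs over $\{\mathsf{0},\mathsf{s},+\}$, with the usual interpretation, whose only nontrivial constraint is $\pv1=\pv2$.
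\end{example}

%--------------------------------------------------------------------
\section{Classifying Constraints between Brothers}\label{sec:class}

This section combines the two theorems and applies them to balanced trees and to reduction-completeness.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a finite set of binary Presburger relations. Consider the size automata in which each rule is unconstrained or has a constraint $R(\pv i,\pv j)$ with $R\in\Gamma$ and $i\ne j$. The following are equivalent.
\begin{enumerate}
\item Every relation in $\Gamma$ is loose.
\item The sets $S_q$ of all these automata are ultimately periodic.
\item Emptiness is decidable for these automata.
\item Finiteness is decidable for these automata.
\end{enumerate}
Moreover, it is decidable from $\Gamma$ whether these conditions hold.
\end{theorem}
\begin{proof}
Condition~1 implies~2 by Theorem~\ref{th:loose}. Condition~2 implies~3 and~4 by Lemma~\ref{lem:compute}. Each of~3 and~4 implies~1 by Theorem~\ref{th:tight}. The last claim follows from Lemma~\ref{lem:criterion}.
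\end{proof}

For linear comparisons, we also obtain a classification when a rule may combine many tests.

\begin{corollary}\label{cor:linear}
Let $\Gamma$ be a finite set of relations $\alpha x\le\beta y+\gamma$, with integers $\alpha,\beta\ge1$ and $\gamma$. Consider the size automata whose constraints are trivial or are built by $\wedge$ and $\vee$ from atoms $R(\pv i,\pv j)$ and $\pv i\ne\pv j$, where $R\in\Gamma$ and $i\ne j$. Emptiness is decidable for these automata iff every relation in $\Gamma$ satisfies
\[
 \alpha>\beta,\qquad\text{or}\qquad\alpha=\beta\ \text{ and }\ \gamma<0 .
\]
In that case all these constraints are loose. In particular, $<$ and $\ne$ give a decidable class, whereas $\le$ does not.
\end{corollary}
\begin{proof}
If $R\in\Gamma$ violates the condition, then $R(x,x)$ holds for all large $x$. The relation $R(x,y)\wedge R(y,x)$ is then infinite with finite fibers, so Theorem~\ref{th:tight} applies.

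Otherwise $R(x,y)$ is false whenever $R\in\Gamma$, $x\ge y$, and $x$ is large. By Theorem~\ref{th:loose} and closure under unions, it suffices to show that a conjunction of atoms is loose. Suppose that it has infinitely many solutions in $X_1\times\dots\times X_k$. Then there is an index $i$ and there are solutions in which $x_i$ is a largest coordinate and is arbitrarily large. Hence $X_i$ is infinite, and no atom $R(\pv i,\pv j)$ occurs in the conjunction. Increasing $x_i$ in such a solution preserves the atoms $R(\pv j,\pv i)$ and the disequations. This gives an infinite fiber.
\end{proof}

Next, we impose one constraint at \emph{every} node. For a rational $\kappa\ge1$, a term over $\{\sa/0,\sff/2\}$ is \emph{$\kappa$-balanced} if, in each subterm $\sff(t,t')$, the numbers of leaves of $t$ and $t'$ differ by a factor of at most $\kappa$. These are the weight-balanced trees of Nievergelt and Reingold~\cite{NR73}, with parameter $1/(\kappa+1)$. For AVL trees, the problem in the next theorem is decidable~\cite{CG14}.

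\begin{theorem}\label{th:balanced}
Fix a rational $\kappa\ge1$. The problem whether a given regular tree language over $\{\sa,\sff\}$ contains a $\kappa$-balanced term is decidable if $\kappa<2$ and undecidable if $\kappa\ge2$.
\end{theorem}
\begin{proof}
Let $\kappa<2$. By induction, the $\kappa$-balanced terms are exactly the perfect binary trees. For a finite tree automaton, the set of states reached by the perfect tree of height $n+1$ is determined by the set for height $n$. So we can compute these sets until one of them repeats.

Let $\kappa\ge2$. The relation $\hR=\{(x,y)\mid y\le\kappa x,\ x\le\kappa y\}$ has the wedge form with $p'/p=\kappa$, and the proof of Lemma~\ref{lem:wedge} uses nothing else about $\hR$. Take the system of that lemma for a given track program.

For every $v\ge1$ there is a $\kappa$-balanced term $t_v$ with $v$ leaves: split $v\geq 2$ into $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$, and recurse. In the system, replace each $\{v\}$ by $t_v$ and each $\oplus$ by $\sff$. The result is a regular tree grammar. For each nonterminal, consider the numbers of leaves of the $\kappa$-balanced terms that it generates. These sets satisfy the system, so they are its solution. Hence the nonterminal $X_{T,1}$ generates a $\kappa$-balanced term iff $\sem T\ne\emptyset$, and Lemma~\ref{lem:tracks} applies.
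\end{proof}

Finally, we return to constrained rewriting. Variables in constraints now denote the sizes of the terms substituted for them. A \emph{brother rule} is a left-linear rule $f(l_1,\dots,l_k)\to r\ [\phi]$ in which every variable of $\phi$ is one of $l_1,\dots,l_k$. We call a constrained term $t_{[\psi]}$ \emph{reduction-complete} if every ground instance of $t$ that satisfies $\psi$ is reducible. The signature is part of the input.

\begin{corollary}\label{cor:rc}
Consider reduction-completeness of $t_{[\psi]}$, for a linear term $t$ and a Presburger formula $\psi$ on its variables, with respect to a finite set of brother rules.
\begin{enumerate}
\item It is decidable if the constraints of the rules are trivial or are built by $\wedge$ and $\vee$ from atoms $x=y$ and $x\le y$.
\item It is undecidable if the nontrivial constraints of the rules are atoms $x\ne y$, and also if they are atoms $x<y$. This holds even if $\psi$ is trivial.
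\end{enumerate}
\end{corollary}
\begin{proof}
(1) We build a size automaton for the irreducible ground terms. The state of a term records its symbols down to the greatest height of a left-hand side. By left-linearity, a symbol $f$ and the states of its arguments determine which left-hand sides match at $f$. The constraint of the transition is the conjunction of the negated constraints of these rules. It is false, trivial, or a positive combination of $\ne$ and $<$, so it is loose by Corollary~\ref{cor:linear}. Theorem~\ref{th:loose} computes the sets $S_q$.

The size of each subterm of an instance of $t$ is an affine function of the sizes substituted for the variables. Since $t$ is linear, these substitutions are independent. Thus the existence of an irreducible instance satisfying $\psi$ is a Presburger sentence: it is a disjunction over the assignments of states and transitions to the positions of $t$, with the sets $S_q$ at the variables.

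(2) Take an automaton from Theorem~\ref{th:tight} for equality, with final state $q$. Add a rule $\tau_0\colon\sg(q)\to q'$ with a fresh state $q'$. Use the transition rules as function symbols, with their arities, and add a constant $\bot$.

Take an unconstrained rule $\tau(\dots,\tau'(\vec z),\dots)\to\bot$ whenever $\tau'$ is $\bot$, or the target state of $\tau'$ is not the state that $\tau$ requires for this argument. For each constrained transition $\tau$, take $\tau(x,y)\to\bot\ [x\ne y]$, or alternatively the two rules with the constraints $x<y$ and $y<x$. The irreducible ground terms other than $\bot$ are exactly the runs of the automaton. So $\tau_0(x)$ is reduction-complete iff the original language is empty.
\end{proof}

%--------------------------------------------------------------------
\section{Conclusion}

We classified the binary Presburger constraints on the sizes of brothers, for automata that may also use unconstrained rules. Loose constraints give computable ultimately periodic sets of sizes, and any one tight constraint simulates counter machines. Thus the restriction to brothers, which suffices for syntactic equality and for heights, does not suffice for sizes. It fails already for equality of sizes and for weight balance.

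Theorem~\ref{th:loose} holds for all arities, but Theorem~\ref{th:tight} is proved only for binary relations. Whether every tight Presburger relation of higher arity gives undecidability remains open. Our decision procedure is an enumeration, and we have not determined the complexity of the decidable cases. A further question is the classification for values in $\Z$, where a predecessor symbol allows the contributions of subterms to cancel.

%--------------------------------------------------------------------
\end{document}
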